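# WHAT THE COUNTING RULE MEASURES IN KERNEL SMOOTHING OF QUALITATIVE DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A function $G\colon[0,1]\to[0,1]$ is observed through yes/no comparisons with exactly recorded uniform thresholds at uniform random points. Rafajłowicz proposed to tune its kernel smoother by counting the accepted points that the estimate covers. We show that the leave-one-out form of this count measures the $L_1$ error actually committed, at all bandwidths at once. It selects a bandwidth whose error is almost surely $1+O(n^{-3/10}\sqrt{\log n})$ times the smallest error over all bandwidths. The original rule, applied to bandwidths $h\ge a/n$, is inconsistent if $a\le K(0)/\|G\|_\infty$ and asymptotically optimal for every larger constant $a$. These results hold for every measurable $G$ with positive integral and every bounded, even, unimodal, compactly supported kernel $K\ge0$.

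2020 Mathematics Subject Classification: 62G05, 62G20, 60E15.
Keywords: qualitative observations, bandwidth selection, $L_1$ error, leave-one-out count.

## 1. Introduction

The question of this paper is whether the yes/no answers from which a kernel smoother is built can also tell how wrong it is. The setting is that of Rafajłowicz [16]. At a random point $X_i$ of $D=[0,1]$, an unknown function $G$ is compared with a random level $W_i$. The answer is $Z_i=\mathbf 1\{W_i\le G(X_i)\}$. Let $I=\{i\le n: Z_i=1\}$ index the *accepted* points, and let $N=|I|$. The smoother is

$$\hat G_h(x)=\frac1n\sum_{i\in I}K_h(x-X_i),\qquad K_h(v)=\frac1hK\Big(\frac vh\Big).\tag{1}$$

In [16] the bandwidth is chosen to cover as many accepted points as possible, that is, to minimize

$$S_h^\circ=\#\{i\in I:\ \hat G_h(X_i)<W_i\}.\tag{2}$$

That rule is offered as a heuristic, and its consistency is left unproved. We write $S_h$ for the same count with the term $K_h(0)/n$, which the point $X_i$ itself contributes, removed from $\hat G_h(X_i)$. Both counts will be compared with the random errors

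$$J_h=\int_{\mathbb R}|\hat G_h-G|,\qquad J_*=\inf_{h>0}J_h.\tag{3}$$

**Assumptions.**

G1) $G$ is measurable, $0\le G\le1$, $G=0$ outside $D$, and $p=\int G>0$. Its essential supremum is $\|G\|_\infty$.

G2) The pairs $(X_i,W_i)$ are independent and uniform on $[0,1]^2$. The triples $(X_i,W_i,Z_i)$ are recorded without error.

G3) $K$ is a bounded even probability density, nonincreasing on $[0,\infty)$ and zero outside $[-1,1]$.

Other intervals, other known bounds for $G$ and other compact supports of $K$ reduce to these by rescaling. No continuity of $G$ is required.

Under G1)–G3) the following statements hold almost surely.

- The ratio of $2S_h/n$ to $J_h$ tends to one uniformly in $h>0$, and every minimizer of $S_h$ has error $(1+O(n^{-3/10}\sqrt{\log n}))J_*$ (Theorem 3).
- The same count can choose among all even unimodal kernels. The resulting error is at most $1+o(1)$ times the best expected error in that class (Theorem 3).
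- Minimizing (2) over all $h>0$ is inconsistent for every $G$. Minimizing it over $h\ge2K(0)/N$ gives error $(1+o(1))J_*$ for every $G$. The transition occurs exactly at the cut-off $K(0)/(n\|G\|_\infty)$ (Theorem 4).

Theorem 5 gives an additive bound for signed kernels and for the estimator of [16] that uses both kinds of answers.

**Motivations and earlier work.** In the destructive testing problem of [16], every observation uses a specimen. One would therefore like to assess the estimate without a second experiment.

The accepted abscissas form a sample from the density $G/p$, so the natural comparison is with density estimation. For squared error, Stone [17] obtained the factor one for all bounded densities. For the $L_1$ error without smoothness, the best published guarantee known to us is the factor three of Devroye and Lugosi [5], [6]. We obtain the factor one, with a polynomial rate, against the best bandwidth for the sample at hand. This uses the levels $W_i$, which their model does not provide.

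The count $S_h$ is a relative of the Good–Turing estimate of the missing mass [10]. The concentration of that estimate is studied in [2] and [14]. The general leave-one-out bounds of Devroye and Wagner [8] and of Chatterjee, Diaconis and Holmes [3] control the mean square error of such a count at one fixed bandwidth, on the scale $\sqrt n$. Theorem 2 gives exponential tails on the scale of the square root of the count itself. Its Poisson form can hold with equality.

Optimality below always refers to the stated family of smoothers. For smooth $G$, estimators that fit the levels directly can converge faster, see [11].

## 2. The count and its justification

Let $b\ge0$, and let $k(x,y)\ge0$ be measurable. Put $\hat G_k(x)=n^{-1}\sum_{i\in I}k(x,X_i)$ and

$$S(k,b)=\#\Big\{i\in I:\ b+\frac1n\sum_{j\in I\setminus\{i\}}k(X_i,X_j)<W_i\Big\},\qquad V(k,b)=n\int_D(G-b-\hat G_k)_+ .\tag{4}$$

Both quantities are nonincreasing in $k$ and $b$. When $k(x,y)=L(x-y)$ we write $L$ in place of $k$, and we omit $b$ when it is zero. Thus

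$$S_h=S(K_h),\qquad S_h^\circ=S(K_h,b_h),\qquad\text{where } b_h=\min\{1,K(0)/(nh)\}.$$

The corresponding values of $V$ are denoted by $V_h$ and $V_h^\circ$.

**Selection method.** At first sight, a count of uncovered points penalizes only underestimation. However, for every probability density $L$ the estimate $\hat G_L$ has the same integral $N/n$. Let $J(L)=\int_{\mathbb R}|\hat G_L-G|$. Integrating $|y|=2y_+-y$, as in Scheffé's identity (see [4]), gives

$$nJ(L)=2V(L)+N-np,\qquad nJ(L)\ge V(L).\tag{5}$$

The term $N-np$ does not depend on $L$. Minimizing $V$ is therefore exactly the same as minimizing the $L_1$ error. It remains to show that the observable $S$ is close to $V$.

**Background of the method.** We use the following classical formula (Thm. 4.1 in [13]). Here $\eta\pm z$ denotes the configuration $\eta$ with the point $z$ added or removed.

**Theorem 1.** (Mecke) *If $\eta$ is a Poisson process with finite intensity measure $\mu$, and $f\ge0$ is measurable, then*

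$$E\sum_{z\in\eta}f(z,\eta-z)=E\int f(z,\eta)\,\mu(dz).$$

Suppose first that the number of questions is Poisson with mean $n$. The accepted points $z=(x,w)$ then form a Poisson process $\eta$ with intensity $\mu(dz)=n\,dx\,dw$ under the graph of $G$. Put $u(z,\eta)=\mathbf 1\{b+\hat G_k(x)<w\}$, with $\hat G_k$ computed from $\eta$. Then

$$S=\sum_{z\in\eta}u(z,\eta-z),\qquad V=\int u(z,\eta)\,\mu(dz).\tag{6}$$

Differences of this form are also used by Last and Molchanov [12] for hull estimators.

Assume that $\int_Dk(x,y)\,dx\le c$ for all $y$. A new point cannot uncover an old one, and it adds at most $c/n$ to the area under the estimate. Hence

$$S(\eta+z)\le S(\eta)+1,\qquad V(\eta+z)\ge V(\eta)-c.\tag{7}$$

These one-sided bounds will control both tails. The idea comes from bounded size bias couplings, see [1]. Here the centering $V$ is random.

For $-1<t<1/c$, let $\varphi(t)=E\,(1+t)^S(1-ct)^{V/c}$. Since $V\le n$ and $S$ is bounded by a Poisson variable, we may differentiate under the expectation. Apply Theorem 1 to the resulting term with the factor $S$. This gives

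$$\varphi'(t)=E\int u(z,\eta)\Big[(1+t)^{S(\eta+z)-1}(1-ct)^{V(\eta+z)/c}-(1+t)^{S(\eta)}(1-ct)^{V(\eta)/c-1}\Big]\mu(dz).$$

For $t\ge0$ we have $1+t\ge1\ge1-ct$, so the bracket is nonpositive by (7). For $t\le0$ these inequalities reverse, and the bracket is nonnegative. Thus $\varphi(t)\le\varphi(0)=1$.

There are two ways to return to exactly $n$ questions. A Poisson variable with mean $n$ equals $n$ with probability at least $1/(e\sqrt n)$, so conditioning costs at most the factor $e\sqrt n$. Alternatively, given $N$, the accepted points have the same law in both models. For $p<1$, the binomial $(n,p)$ probabilities are at most $(1-p)^{-1}$ times the Poisson $(np)$ probabilities (Thm. 1 in [9]). We have proved the following.

**Theorem 2.** *Assume G1) and G2). Let $b\ge0$, $c>0$, $k\ge0$ and $\sup_y\int_Dk(x,y)\,dx\le c$. Then $S=S(k,b)$ and $V=V(k,b)$ satisfy*

$$E\,(1+t)^{S}(1-ct)^{V/c}\le\min\Big\{\frac1{1-p},\,e\sqrt n\Big\},\qquad -1<t<1/c.\tag{8}$$

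*If the number of questions is Poisson with mean $n$, the right side can be replaced by $1$.*

**Remark 1.** In the Poisson model, $\varphi'(0)=0$ and $\varphi''(0)\le0$ give

$$ES=EV,\qquad E(S-V)^2\le(1+c)EV.\tag{9}$$

Counting uncovered points in an independent repetition of the whole experiment would give mean square error $EV$. For $c=1$, reusing the data therefore costs at most a factor of two. Example 2 shows that this factor is attained.

## 3. Strong optimality and the convergence rate

We proceed in two stages. First, $S-V$ is bounded uniformly over families of kernels. Then $V$ is shown to be much larger than this bound. Throughout, $n\ge2$, and the constant $C$ may change from line to line.

We also use McDiarmid's inequality [15]. If changing one of $n$ independent observations changes $T$ by at most $d$, then

$$P\big(|T-ET|>d\sqrt{2n\log n}\big)\le2n^{-4}.\tag{10}$$

This applies to $V(L)$ with $d=1$ whenever $L\ge0$ and $\int L\le1$.

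**Uniform accuracy of the count.** Let $\rho=n^{-4}$ and $\bar L(v)=L(v)\mathbf 1\{\rho<|v|\le1\}$. Let $\Omega_n$ be the event that $|X_i-X_j|>\rho$ for all $i<j\le n$. Then $P(\Omega_n)\ge1-n^{-2}$, and $S(L,b)=S(\bar L,b)$ on $\Omega_n$. The estimates $\hat G_L$ and $\hat G_{\bar L}$ agree on $D$ outside a set of measure at most $2n\rho$. Hence we always have $|V(L,b)-V(\bar L,b)|\le1$.

Consider a family of pairs $(L,b)$ in which $L$ is a density. A *bracket of size* $\varepsilon\le1$ has two ends $(L^\pm,b^\pm)$ satisfying

$$0\le L^-\le L^+,\qquad 0\le b^-\le b^+,\qquad \int(L^+-L^-)+b^+-b^-\le\varepsilon.$$

It covers $(L,b)$ if $L^-\le\bar L\le L^+$ and $b^-\le b\le b^+$. In that case $\int L^+\le2$, and the values of $V$ at both ends are within $n\varepsilon+1$ of $V(L,b)$. On $\Omega_n$, the values of $S$ at the ends enclose $S(L,b)$.

Suppose that $\mathcal N$ nonempty brackets cover the family, and put $s=\log\mathcal N+6\log n$. Apply (8) with $c=2$ at each end. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

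$$E\exp\{t(S-V)-2t^2(S+V)\}\le e\sqrt n,\qquad|t|\le1/4.$$

Take $t=\pm\delta/8$, where $0<\delta\le1$. By Markov's inequality, outside an event of probability at most $4\mathcal Ne\sqrt n\,e^{-s}\le n^{-2}$, all the ends satisfy

$$|S-V|\le\frac\delta4(S+V)+\frac{8s}\delta.$$

As $S+V\le2V+|S-V|$, they also satisfy $|S-V|\le\delta V+16s/\delta$. Therefore, with probability at least $1-2n^{-2}$, the whole family satisfies

$$|S-V|\le\delta V+\frac{16s}\delta+2(n\varepsilon+1).\tag{11}$$

We apply this to two families.

(i) *The pairs $(K_h,0)$ and $(K_h,b_h)$, $h>0$.* Take $\varepsilon=1/n$ and $\gamma=1/(3n)$. For $h\le\rho$ we have $\bar K_h=0$ and $b_h=1$. For $h\ge3K(0)n$, both $K_h$ and $b_h$ are at most $\gamma$. Two brackets suffice for each of these ranges.

Cover the remaining range by $O(n\log n)$ intervals $[g,(1+\gamma)g]$. On such an interval, G3) gives

$$(1+\gamma)^{-1}K_g\le K_h\le(1+\gamma)K_{(1+\gamma)g},$$

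and $b_h$ varies by at most $\gamma$. Truncating these bounds gives brackets of size $3\gamma=\varepsilon$. Thus $s=O(\log n)$, and we choose

$$\delta=\delta_n:=n^{-3/10}\sqrt{\log n}.$$

(ii) *The class $\mathcal U$ of all even densities that are nonincreasing on $(0,\infty)$, with $b=0$.* The monotone functions from $[0,1]$ to $[0,1]$ are covered by $\exp(C/\tau)$ brackets of $L_1$ size $\tau$ (Thm. 2.7.5 in [18]).

Cover $(\rho,1]$ by $m=O(\log n)$ intervals $(r,2r]$. On each of them, $L\in\mathcal U$ is monotone and at most $1/(2r)$. Rescaling and taking $\tau=\varepsilon/m$ gives $\log\mathcal N\le Cm^2/\varepsilon$. We choose

$$\delta=\delta_n':=n^{-1/15}(\log n)^{2/3},\qquad\varepsilon=\delta_n'n^{-2/5}.$$

In both cases $s/\delta+n\varepsilon+1=O(\delta n^{3/5})$. By (11) and the Borel–Cantelli lemma, almost surely for all large $n$,

$$|S-V|\le\delta\,(V+Cn^{3/5})\tag{12}$$

throughout family (i) with $\delta=\delta_n$, and throughout family (ii) with $\delta=\delta_n'$.

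**The error cannot be small.** Universal lower bounds of order $n^{-2/5}$ for the expected $L_1$ error go back to Devroye and Penrod [7]. We need a version for (1) that is uniform in the kernel, so we give the argument.

Let $L\in\mathcal U$, and choose $q$ with $\int_{-q}^qL=3/4$. For $0\le\omega\le1$ we have $|\int e^{i\omega x}G(x)\,dx|\ge p\cos1\ge p/2$. Since $E\hat G_L=L*G$,

$$EJ(L)\ge\|L*G-G\|_1\ge\frac p2\int(1-\cos\omega v)L(v)\,dv.$$

Average over $\omega\in[0,1]$ and use $1-(\sin v)/v\ge\min(v^2,1)/7$. The result is

$$EJ(L)\ge\frac p{56}\min(q^2,1).\tag{13}$$

Now let $q\le1/12$, and put

$$T(x)=\int_{x-2q}^{x+2q}(\hat G_L-G),\qquad \pi(x)=\int_{x-q}^{x+q}G.$$

Then $\int|T|\le4qJ(L)$ and $\int\pi=2qp$. Up to a constant, $nT(x)$ is the sum of the independent variables $\xi_i=Z_i\int_{x-2q}^{x+2q}L(y-X_i)\,dy$.

Mark an independent copy of the sample by primes. Let $R$ count the indices with $Z_i=1$, $|X_i-x|\le q$ and $|X_i'-x|>3q$. For each such index, $\xi_i-\xi_i'\ge3/4-1/4$. The variable $R$ is binomial, with $n\pi(x)/2\le ER\le2nq$. Symmetrization, Khintchine's inequality with the constant $1/2$, and Hölder's inequality give

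$$2nE|T(x)|\ge E\Big|\sum_i(\xi_i-\xi_i')\Big|\ge\frac14E\sqrt R\ge\frac{(ER)^{3/2}}{4(ER^2)^{1/2}}\ge\frac{n\pi(x)}{8\sqrt{1+2nq}}.$$

Integration over $x$ yields

$$EJ(L)\ge\frac p{32\sqrt{1+2nq}},\qquad q\le\frac1{12}.\tag{14}$$

Use (14) when $q\le n^{-1/5}/12$, and (13) otherwise. By (5), for some $c_1>0$ depending only on $p$,

$$EV(L)=\frac n2EJ(L)\ge c_1n^{3/5},\qquad L\in\mathcal U.\tag{15}$$

For $L=K_h$ we have $q\le h$. Hence $EV_h$ is also at least a constant multiple of $n\min\{1,(nh)^{-1/2}\}$. This follows from (14) for $h\le1/12$ and from (15) for larger $h$.

Applying (10) to the lower ends of the brackets in (i) shows that almost surely

$$\sup_{h>0}|V_h-EV_h|=O(\sqrt{n\log n}).\tag{16}$$

Consequently there is $c_0>0$ such that, almost surely for all large $n$ and all $h>0$,

$$V_h\ge c_0n^{3/5}\qquad\text{and}\qquad V_h\ge c_0n\min\{1,(nh)^{-1/2}\}.\tag{17}$$

In the other direction, the Cauchy–Schwarz inequality gives, for $h\le1$,

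$$EJ_h\le\|K_h*G-G\|_1+\big(3K(0)/(nh)\big)^{1/2}.$$

This tends to zero at $h=n^{-1/2}$. Write $V_*=\inf_hV_h$. By (5), (16) and the law of large numbers,

$$V_*/n\le J_*\to0\quad\text{a.s.}\tag{18}$$

**Optimality of the leave-one-out count.** By (12) and (17), $S_h/V_h=1+O(\delta_n)$ uniformly in $h$. Then (5) gives

$$\Big|\frac{2S_h}{nJ_h}-1\Big|\le\frac{2|S_h-V_h|+|N-np|}{V_h}\le C\delta_n+\frac{|N-np|}{c_0n^{3/5}}.$$

The law of the iterated logarithm bounds the last numerator by $O(\sqrt{n\log\log n})$.

A minimizer $\hat h$ of $S_h$ exists, because the count takes finitely many values. It satisfies $V_{\hat h}\le(1+O(\delta_n))V_*$. The term $N-np$ cancels when two errors are subtracted, so

$$J_{\hat h}-J_*=\frac2n(V_{\hat h}-V_*)=O(\delta_n)J_*.\tag{19}$$

Finally, let $\hat L$ minimize $S(L)$ over $\mathcal U$. By (12),

$$V(\hat L)-\inf_{\mathcal U}V\le C\delta_n'\big(\inf_{\mathcal U}V+n^{3/5}\big).$$

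Apply (10) to a nonrandom kernel whose expected $V$ is at most $2\inf_{\mathcal U}EV$. Together with (15), this shows that the expression in parentheses is almost surely $O(\inf_{\mathcal U}EV)$. Using (5) once more, we arrive at the following result.

**Theorem 3.** *Under G1)–G3), almost surely:*

a) $\displaystyle\sup_{h>0}\Big|\frac{2S_h}{nJ_h}-1\Big|=O\big(n^{-1/10}\sqrt{\log\log n}\big)$.

b) *Every minimizer $\hat h$ of $S_h$ over $h>0$ satisfies*

$$J_{\hat h}/J_*=1+O\big(n^{-3/10}\sqrt{\log n}\big).$$

c) *Every minimizer $\hat L$ of $S(L)$ over $\mathcal U$ satisfies*

$$J(\hat L)\le\inf_{\mathcal U}J+O\big(n^{-1/15}(\log n)^{2/3}\big)\inf_{\mathcal U}EJ,\qquad\limsup_{n\to\infty}\frac{J(\hat L)}{\inf_{\mathcal U}EJ}\le1.$$

The last assertion follows from the one before it and (15). It suffices to apply (10), with $d=2/n$, to $J(L_n)$, where $L_n$ is nonrandom and $EJ(L_n)\le\inf_{\mathcal U}EJ+1/n$.

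**Remark 2.** The error (3) includes the mass that the estimate puts outside $D$. To use the error over $D$ alone, minimize $2S_h/n-\int_{\mathbb R\setminus D}\hat G_h$. This criterion equals

$$(1+O(\delta_n))\int_D|\hat G_h-G|+p-N/n$$

uniformly in $h$, because $V_h\le n\int_D|\hat G_h-G|$. So b) holds for that error too.

**The original rule and its cut-off.** In (2) each point helps to cover itself. We now determine when this matters. Put

$$a_0=K(0)/\|G\|_\infty,\qquad A_0=\max\{1,4K(0)^2/c_0^2\}.$$

All statements below hold almost surely for large $n$.

From (4), $0\le V_h-V_h^\circ\le K(0)/h$. For $nh\ge1$, (17) gives $V_h\ge c_0\sqrt{n/h}$. Therefore

$$V_h-V_h^\circ\le\frac{K(0)}{c_0\sqrt{nh}}\,V_h\qquad\text{and}\qquad V_h-V_h^\circ\le\frac{K(0)}{c_0^2}\,\frac{V_h^2}n.\tag{20}$$

Combining the first bound with (12) and (17), we get

$$V_h^\circ\ge V_h/2,\qquad S_h^\circ=(1+O(\delta_n))V_h^\circ>0\qquad\text{uniformly in }h\ge A_0/n.\tag{21}$$

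Suppose first that $h=a_0/n$ is an admissible bandwidth. At this bandwidth, $\hat G_h(X_i)\ge\|G\|_\infty\ge W_i$ for every $i\in I$. So every minimizer $\hat h$ has $S^\circ_{\hat h}=0$. By (21) we have $\hat h<A_0/n$. Then (5) and (17) give $J_{\hat h}\ge c_0/\sqrt{A_0}$.

Next fix a rational $a>a_0$ and an integer $A>\max(a,A_0)$. For some $\beta>0$, the set $\Lambda=\{G>K(0)/a+\beta\}$ has positive measure. Let $\Lambda_n$ consist of the points of $\Lambda$ farther than $A/n$ from all of $X_1,\dots,X_n$. Then $E|\Lambda_n|\ge|\Lambda|(1-2A/n)^n$. One observation changes $|\Lambda_n|$ by at most $2A/n$, so (10) gives $\liminf|\Lambda_n|\ge|\Lambda|e^{-2A}$.

For $a/n\le h\le A/n$, the estimate vanishes on $\Lambda_n$ and $b_h\le K(0)/a$. Hence $V_h^\circ\ge n\beta|\Lambda_n|$, and (12) implies

$$\liminf_{n\to\infty}\ \inf_{a/n\le h\le A/n}S_h^\circ/n>0.\tag{22}$$

This holds simultaneously for the countably many choices of $a$ and $A$.

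Now let $\hat h$ minimize $S_h^\circ$ above a cut-off lying in $[a/n,A/n]$. By (17) and (18), $V_*=\inf_{h>A/n}V_h$. Thus (21) gives

$$S^\circ_{\hat h}\le(1+O(\delta_n))V_*=o(n),$$

and (22) forces $\hat h>A/n$. A second use of (21) gives $V^\circ_{\hat h}\le(1+O(\delta_n))V_*$ and $V_{\hat h}\le3V_*$. The second bound in (20) improves this to

$$V_{\hat h}\le\big(1+O(\delta_n+V_*/n)\big)V_*.$$

Passing from $V$ to $J$ as in (19) completes the proof of the next theorem.

**Theorem 4.** *Assume G1)–G3), and put $a_0=K(0)/\|G\|_\infty$. Let $\hat h$ be any minimizer of (2) over positive $h\ge a_n/n$, where $a_n\ge0$ may depend on the data.*

a) *If $a_n\le a_0$ for all $n$, then $\liminf J_{\hat h}>0$ a.s.*

b) *If $a_0<\liminf a_n\le\limsup a_n<\infty$ a.s., then $J_{\hat h}\to0$ and*

$$J_{\hat h}/J_*=1+O\big(n^{-3/10}\sqrt{\log n}+J_*\big)\to1\quad\text{a.s.}$$

Case a) includes minimization over all $h>0$. Case b) includes the observable cut-off $h\ge2K(0)/N$, since $2K(0)n/N\to2K(0)/p\ge2a_0$.

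**Both kinds of answers and signed kernels.** Let $H$ be a difference of nonnegative multiples of two kernels satisfying G3). This allows even polynomial kernels on $[-1,1]$ of any order. Fix $\alpha\in[0,1]$. For $\mathbf h=(h_0,h_1)$, let $\tilde G_{\mathbf h}(x)$ be

$$1-\alpha+\frac1n\sum_{i=1}^n\big[\alpha Z_iH_{h_1}(x-X_i)-(1-\alpha)(1-Z_i)H_{h_0}(x-X_i)\big],\tag{23}$$

truncated to $[0,1]$. For $\alpha=1/2$, expression (23) is the average of the lower and upper estimators of [16].

Let $\tilde J_{\mathbf h}=\int_D|\tilde G_{\mathbf h}-G|$. Let $\tilde S_{\mathbf h}$ count the answers $Z_i$ that differ from $\mathbf 1\{W_i\le\tilde G_{\mathbf h}(X_i)\}$ when the $i$th term is omitted from (23). Inequality (7) can now fail. Its replacement uses the fact that (23) depends on the levels only through the answers.

Consider any $F(x)=b+n^{-1}\sum_iL_{Z_i}(x-X_i)$ with $\|L_0\|_1,\|L_1\|_1\le c$. Let $\eta$ be a Poisson process of intensity $n$ on the whole square. Define $S$ and $V$ by (6), with $u(z,\eta)=\mathbf 1\{F(x)<w\le G(x)\}$.

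Add a fixed point $z=(x,w)$ with answer $\zeta$, and let $Q_z$ count the old points whose contribution to $S$ changes. Given the abscissas and answers, the accepted levels are independent and uniform on $[0,G(X_i)]$. A change requires $W_i$ to lie in a given interval of length $|L_\zeta(X_i-x)|/n$. The accepted abscissas have intensity $nG$, so

$$E\,2^{Q_z}\le E\prod_{i:\,Z_i=1}\Big(1+\frac{|L_\zeta(X_i-x)|}{nG(X_i)}\Big)\le e^c.$$

Take $s\ge\max(1,\log n)$. It follows that $P(Q_z>4s+2c)\le e^{-2s}$.

For $0<\theta\le1$ and either choice of sign, put

$$Y=\pm(S-V)-\theta V,\qquad B=4s+4c+1,\qquad\lambda=\frac\theta{2B},\qquad\Phi=e^{\min(\lambda Y,\,s)}.$$

Adding $z$ changes $Y$ by at most $1+Q_z+2c$. Since $e^{\theta/2}-1\le\theta$,

$$|\Phi(\eta+z)-\Phi(\eta)|\le\theta\Phi(\eta)+e^s\mathbf 1\{Q_z>4s+2c\}.$$

By Theorem 1,

$$|E(S-V)\Phi|=\Big|E\int u(z,\eta)\big(\Phi(\eta+z)-\Phi(\eta)\big)\mu(dz)\Big|\le\theta E(V\Phi)+1.$$

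Hence $E(\lambda Y\Phi)\le\lambda\le1/2$. The variable $\lambda Y\Phi$ is always at least $-1/e$, and it is at least $se^s$ when $\lambda Y\ge s$. Thus $P(\lambda Y\ge s)\le e^{-s}$. Conditioning on exactly $n$ questions gives

$$P\big(|S-V|>\theta V+2Bs/\theta\big)\le2e\sqrt n\,e^{-s}.\tag{24}$$

Apply the brackets of (i) to both components of $H$ and to both bandwidths. This covers the truncated pairs $(\bar L_0,\bar L_1)$ arising in (23) by polynomially many brackets of size $O(1/n)$, with ends of bounded $L_1$ norm.

Use (24) at every end, for $\theta=1,1/2,\dots,1/n$, with $s$ a sufficiently large multiple of $\log n$. The total failure probability is at most $n^{-2}$. The choice $1/\theta=\max\{1,\lceil\sqrt V/s\rceil\}$ gives $|S-V|\le C(s\sqrt V+s^2)$. Hence, at all the ends,

$$|\sqrt S-\sqrt V|\le C\log n.$$

Both $S$ and $V$ are monotone in $(L_0,L_1)$, and $V$ changes by $O(1)$ under truncation and within a bracket. So, on $\Omega_n$, this bound extends to all $\mathbf h$.

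The same argument, with the rejected points and their intensity $n(1-G)$, applies to $u=\mathbf 1\{G(x)<w\le F(x)\}$. The two counts add up to $\tilde S_{\mathbf h}$, and the two values of $V$ add up to $n\tilde J_{\mathbf h}$. The triangle inequality in $\mathbb R^2$ now gives our last result.

**Theorem 5.** *Assume G1) and G2), and let $H$ and $\alpha$ be as above. There is a constant $C$, depending only on $H$, such that for $n\ge2$, with probability at least $1-2n^{-2}$,*

$$\sup_{\mathbf h\in(0,\infty)^2}\Big|\sqrt{\tilde S_{\mathbf h}/n}-\sqrt{\tilde J_{\mathbf h}}\Big|\le\frac{C\log n}{\sqrt n}.$$

*On this event, every minimizer $\hat{\mathbf h}$ of $\tilde S_{\mathbf h}$ satisfies*

$$\sqrt{\tilde J_{\hat{\mathbf h}}}\le\inf_{\mathbf h}\sqrt{\tilde J_{\mathbf h}}+\frac{2C\log n}{\sqrt n}.$$

## 4. The count at work — three examples

EXAMPLE 1. The simulation in [16] uses $G(x)=1/2+\sin(2\pi x)/4$, the biweight kernel and $n=1000$. Here $K(0)=15/16$ and $a_0=5/4$, so every $h\le0.00125$ covers all accepted points. The reported choice $0.125$ therefore cannot be the unique global optimum of the count. It lies well above the cut-off $2K(0)/N$, which equals $0.00375$ when $N=500$.

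Theorem 2 also gives a numerical guarantee. Take $c=1$ and $t=-1/4$ in (8), and apply Markov's inequality. For a fixed bandwidth,

$$P\big(V_h\le1.29\,S_h+16.6\big)\ge0.95.$$

This holds for every $n$ and every $G$ satisfying G1) with $p\le1/2$.

EXAMPLE 2. Let $G=1$ on $D$, and divide $D$ into $n$ equal cells. Put $k(x,y)=n$ when $x$ and $y$ share a cell, and $k(x,y)=0$ otherwise. Take $b=0$ and $c=1$. Then $S$ is the number of cells with exactly one point, and $V$ is the number of empty cells. This is the Good–Turing situation.

In the Poisson model the cells are independent, and each contributes to $\varphi(t)$ the factor

$$e^{-1}(1+t)+e^{-1}(1-t)+(1-2e^{-1})=1.$$

Thus the Poisson form of (8) is an equality for every $t$. Equality also holds in (9).

EXAMPLE 3. The class $\mathcal U$ in Theorem 3 c) cannot be replaced by all even densities. Let $L$ be uniform on the union of the intervals of length $n^{-4}$ centered at the differences $X_i-X_j$, $i\ne j$. It is even, and its height is at least $n^2$. Hence $S(L)=0$ whenever $N\ge2$.

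However, $\hat G_L$ vanishes outside a set of measure at most $1/n$. This minimizer of the count therefore has $J(L)\ge p-1/n$.

## REFERENCES

[1] ARRATIA, R.—BAXENDALE, P.: *Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior*, Probab. Theory Related Fields **162** (2015), 411–429.

[2] BEN-HAMOU, A.—BOUCHERON, S.—OHANNESSIAN, M. I.: *Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications*, Bernoulli **23** (2017), 249–287.

[3] CHATTERJEE, S.—DIACONIS, P.—HOLMES, S.: *Estimating the size of a set using cascading exclusion*, arXiv:2508.05901.

[4] DEVROYE, L.—GYÖRFI, L.: *Nonparametric Density Estimation: The $L_1$ View*, John Wiley, New York, 1985.

[5] DEVROYE, L.—LUGOSI, G.: *A universally acceptable smoothing factor for kernel density estimates*, Ann. Statist. **24** (1996), 2499–2512.

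[6] DEVROYE, L.—LUGOSI, G.: *Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes*, Ann. Statist. **25** (1997), 2626–2637.

[7] DEVROYE, L.—PENROD, C. S.: *Distribution-free lower bounds in density estimation*, Ann. Statist. **12** (1984), 1250–1262.

[8] DEVROYE, L.—WAGNER, T. J.: *Distribution-free inequalities for the deleted and holdout error estimates*, IEEE Trans. Inform. Theory **25** (1979), 202–207.

[9] DÜMBGEN, L.—WELLNER, J. A.: *The density ratio of Poisson binomial versus Poisson distributions*, Statist. Probab. Lett. **165** (2020), 108862.

[10] GOOD, I. J.: *The population frequencies of species and the estimation of population parameters*, Biometrika **40** (1953), 237–264.

[11] KOROSTELEV, A. P.—TSYBAKOV, A. B.: *Minimax Theory of Image Reconstruction*, Springer-Verlag, New York, 1993.

[12] LAST, G.—MOLCHANOV, I.: *Poisson hulls*, Bernoulli **31** (2025), 359–387.

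[13] LAST, G.—PENROSE, M.: *Lectures on the Poisson Process*, Cambridge University Press, Cambridge, 2018.

[14] MAURER, A.: *Concentration of the missing mass in metric spaces*, arXiv:2206.02012.

[15] McDIARMID, C.: *On the method of bounded differences*, in: Surveys in Combinatorics 1989, Cambridge University Press, Cambridge, 1989, pp. 148–188.

[16] RAFAJŁOWICZ, E.: *Nonparametric function recovery from qualitative data by kernel smoothing*, Tatra Mt. Math. Publ. **17** (1999), 197–207.

[17] STONE, C. J.: *An asymptotically optimal window selection rule for kernel density estimates*, Ann. Statist. **12** (1984), 1285–1297.

[18] VAN DER VAART, A. W.—WELLNER, J. A.: *Weak Convergence and Empirical Processes*, Springer-Verlag, New York, 1996.
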